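# A Short Proof of the Worst Case Bound for the ELS Model with Perishable Inventory and Backlogging

Claude

*Autonomous unpublished manuscript*

**Abstract** This note concerns the Economic Lot-sizing (ELS) problem with perishable inventory, backlogging and economies of scale costs, in which deterioration rates and marginal holding and backlogging costs do not decrease with age. Bai, Xu and Zhang showed that serving each demand from a single production period raises the optimal cost by a factor of at most $\frac{4\sqrt2+5}{7}$, and stated that the factor is tight. We give a short, self-contained proof of both statements. One exchange puts an optimal solution in first-in-first-out order, and one random choice per demand rounds it. The constant comes from completing a square, and three periods suffice for tightness.

**Keywords** Economic lot-sizing problem; Perishable inventory; Backlogging; Economies of scale function; Randomized rounding.

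## 1 Introduction

The ELS problem goes back to Wagner and Whitin [1]. With concave costs there is no need to split a demand between production periods, and Hsu [4, 5] developed this approach for perishable stock. Splitting can pay when costs are only nondecreasing with nonincreasing average. For such costs Chan et al. [2, 3] bounded the loss of zero-inventory-ordering policies by a factor of $\frac43$. Chu et al. [6] obtained the factor $\frac{4\sqrt2+5}{7}$ for perishable stock, and Bai et al. [7, Theorem 2] extended it to backlogging (see also [8]).

The proof in [7] adapts that of [6]. It establishes a first-in-first-out (FIFO) property by cases, and shows that three production periods per demand suffice. It then merges the split demands one at a time. Successive merges can affect the same production period, so the induction carries a correction term through nested cases. An inequality in five variables, quoted from [6], gives the constant.

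In this note all demands are rounded at once, and each term of the objective is bounded separately in expectation. This removes the reduction to three production periods, the induction, the correction term and the cases on the position of a demand among its suppliers. An identity in one variable replaces the five-variable inequality.

The constant, the FIFO exchange idea and the use of average costs come from [6, 7]. Randomized rounding is due to Raghavan and Thompson [9], and Teo and Bertsimas [10] applied it to other lot-sizing models. We also supply a tight family of instances, which [7] omits. No priority is claimed for that family, since the full texts of [6, 8] were not available for comparison.

## 2 Formulations and an optimality property

### 2.1 Notations and formulations

There are $n$ periods with demands $d_t\ge0$. We call the output of period $i$ *lot $i$* and use the following notation.

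- $x_i$ is the size of lot $i$.
- $M_{it}$ is the amount of demand $t$ served by lot $i$.
- $I_{il}$ is the stock of lot $i$ held in period $l\ge i$, of which a fraction $\alpha_{il}\in[0,1]$ perishes.
- $Z_{tl}$ is the backlog of demand $t$ in period $l\ge t$.

The problem of [7] is

$$
\begin{aligned}
(BP)\quad \min\quad & V=\sum_i C_i(x_i)+\sum_{i\le l}H_{il}(I_{il})+\sum_{t\le l}B_{tl}(Z_{tl})\\
\text{s.t.}\quad & x_i=I_{ii}+\sum_{t\le i}M_{it},\qquad d_t=\sum_i M_{it},\\
& I_{il}=(1-\alpha_{i,l-1})I_{i,l-1}-M_{il}\qquad (i<l),\\
& Z_{tl}=Z_{t,l-1}-M_{lt}\qquad (t<l),
\end{aligned}
$$

with nonnegative variables and $I_{in}=Z_{tn}=0$. Problem *SBP* adds the requirement that each positive demand be served by a single lot.

Every cost function $F:[0,\infty)\to[0,\infty)$ has *economies of scale*: $F(0)=0$, $F$ is nondecreasing, and $F(u)/u$ is nonincreasing for $u>0$. Hence

$$
\min\{1,v/u\}\,F(u)\le F(v)\le\max\{1,v/u\}\,F(u)\qquad(u>0,\ v\ge0).\tag{1}
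$$

The two assumptions of [7] are needed only for $i<j\le l$.

**Assumption 1.** $\alpha_{il}\ge\alpha_{jl}$.

**Assumption 2.** For all $u,v,\Delta\ge0$,
$$H_{il}(u+\Delta)-H_{il}(u)\ge H_{jl}(v+\Delta)-H_{jl}(v),$$
and the same holds with $B$ in place of $H$.

It is convenient to count goods when they are produced. Put $\alpha_{il}=0$ for $l<i$, so that Assumption 1 holds for every $l$. Let $s_{it}=\prod_{l<t}(1-\alpha_{il})$, which equals $1$ for $t\le i$. A *plan* is a matrix $y\ge0$ such that $\sum_i s_{it}y_{it}=d_t$ for all $t$, and $y_{it}=0$ whenever $s_{it}=0$. Thus $y_{it}$ is the amount produced in period $i$ for demand $t$. A plan gives the feasible solution

$$
M_{it}=s_{it}y_{it},\qquad x_i=\sum_t y_{it},\qquad I_{il}=s_{il}\sum_{t>l}y_{it},\qquad Z_{tl}=\sum_{i>l}y_{it}.\tag{2}
$$

Conversely, any feasible solution has $M_{it}=0$ when $s_{it}=0$, so its matrix $M$ determines a plan. Reading the balance equations backwards from period $n$ shows that its $x$, $I$ and $Z$ are at least the values in (2). As costs are nondecreasing, we may restrict both *BP* and *SBP* to plans.

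### 2.2 The optimality property

Lot $i$ *serves* demand $t$ if $y_{it}>0$. A plan is *FIFO* if there are no $i<j$ and $t<k$ such that $i$ serves $k$ and $j$ serves $t$.

**Property 1.** *Under Assumptions 1 and 2, BP has an optimal plan that is FIFO.*

**Proof.** The plans form a nonempty compact set. The cost is lower semicontinuous, by the left inequality in (1) and $F\ge F(0)$. So the optimal plans also form a nonempty compact set. Choose the one for which $(y_{11},y_{12},\dots,y_{nn})$ is lexicographically largest.

Suppose that $y_{ik},y_{jt}>0$ with $i<j$ and $t<k$. Since $s_{ik}>0$, the ratio $q_l=s_{jl}/s_{il}$ is defined for $l\le k$. It equals $1$ when $l\le i$, and it is nondecreasing in $l$ by Assumption 1. For small $\varepsilon>0$, make the exchange

$$
y_{it}\to y_{it}+\varepsilon q_t,\qquad y_{ik}\to y_{ik}-\varepsilon q_k,\qquad y_{jt}\to y_{jt}-\varepsilon,\qquad y_{jk}\to y_{jk}+\varepsilon .
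$$

The result is a plan. By (2) and the two facts about $q_l$, no lot size and no stock of lot $i$ increases, and backlogs change only in periods $i\le l<j$. Just two kinds of cost argument can therefore increase.

- The stock $I_{jl}$ rises by $\varepsilon s_{jl}$ for $\max\{j,t\}\le l<k$. In the same period the older stock $I_{il}$ falls by $\varepsilon s_{il}q_k\ge\varepsilon s_{jl}$.
- The backlog $Z_{kl}$ rises by $\varepsilon$ for $\max\{i,k\}\le l<j$. In the same period the older backlog $Z_{tl}$ falls by $\varepsilon$.

By Assumption 2 and monotonicity, each fall saves at least what the matching rise costs. The new plan is optimal and lexicographically larger, a contradiction. ∎

## 3 The worst case analysis

Set
$$r=\frac{4\sqrt2+5}{7},\qquad c=\frac{r-1}{2},\qquad a=\sqrt2-1 .$$
Then $2ra=1+c$ and $ra^2=c$, so for every real $f$,

$$
(r-1)f-(rf-c)(1-f)=r(f-a)^2\ge0.\tag{3}
$$

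Fix a FIFO plan $y$, and call a lot *shared* if it serves more than one demand. Among the lots serving a demand $t$, only the first can serve an earlier demand and only the last can serve a later one. Hence *each demand is served by at most two shared lots*.

**Rounding algorithm.** For each $t$ with $d_t>0$, do the following.

*Step 1.* For each lot $i$ serving $t$, let $f_{it}=s_{it}y_{it}/d_t\in(0,1]$ be its share of the demand, and give it the weight
$$
w_{it}=\begin{cases}\max\{rf_{it}-c,\,0\}&\text{if lot } i \text{ is shared},\\ rf_{it}&\text{otherwise}.\end{cases}
$$

*Step 2.* Choose one of these lots, with probability $p_{it}$ proportional to $w_{it}$, and let it serve all of $d_t$.

The shares of a demand sum to $1$, so its weights sum to at least $r-2c=1$. Step 2 is thus well defined, and $p_{it}\le w_{it}$. The output $\widehat y$ is feasible for *SBP*. It is also FIFO, because its support lies in that of $y$.

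**Theorem 1.** *For economies of scale costs and any FIFO plan $y$, the output satisfies $\mathbb E\,V(\widehat y)\le rV(y)$.*

**Proof.** The algorithm multiplies each positive entry $y_{it}$ by a factor $\xi_{it}$, equal to $1/f_{it}$ with probability $p_{it}$ and to $0$ otherwise. From $p_{it}\le w_{it}\le rf_{it}$ we get

$$
\mathbb E\,\xi_{it}\le r.\tag{4}
$$

If lot $i$ is shared, then (3) gives $w_{it}(1-f_{it})\le(r-1)f_{it}$, and so

$$
\mathbb E\max\{1,\xi_{it}\}=1+p_{it}\,\frac{1-f_{it}}{f_{it}}\le r.\tag{5}
$$

Take any term $F(Q)$ of $V(y)$, where $Q$ is a lot size, a stock or a backlog. Let $\widehat Q$ be the same quantity in $\widehat y$. By (2), $Q$ is a nonnegative linear combination of entries of $y$. If $Q=0$, then $\widehat Q=0$. Otherwise
$$\widehat Q/Q=\sum\lambda_{it}\xi_{it},$$
where $\lambda_{it}$ is the fraction of $Q$ contributed by $y_{it}$. These fractions are nonrandom and sum to $1$.

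*Case 1: $Q$ is the size or a stock of a shared lot.* Only factors of that lot appear in the sum. By (1), convexity of $\max\{1,\cdot\}$ and (5),
$$\mathbb E\,F(\widehat Q)\le F(Q)\sum\lambda_{it}\,\mathbb E\max\{1,\xi_{it}\}\le rF(Q).$$

*Case 2: $Q$ is the size or a stock of an unshared lot, or a backlog.* For an unshared lot $i$ serving $t$ we have $\widehat Q=\xi_{it}Q$. For a backlog of demand $t$ we have $Q\le d_t$ and $\widehat Q\in\{0,d_t\}$. Either way $\widehat Q=0$ or $\widehat Q\ge Q$, so $F(\widehat Q)\le F(Q)\,\widehat Q/Q$ by (1) and $F(0)=0$. By (4),
$$\mathbb E\,F(\widehat Q)\le F(Q)\sum\lambda_{it}\,\mathbb E\,\xi_{it}\le rF(Q).$$

Summing over all terms proves the theorem. ∎

Let $\Omega^+$ and $\Omega^*$ be optimal solutions of *BP* and *SBP*. The main theorem of [7] now follows.

**Theorem 2.** *For every instance of BP with economies of scale costs satisfying Assumptions 1 and 2,*
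$$V(\Omega^*)\le\frac{4\sqrt2+5}{7}\,V(\Omega^+).$$
*The bound is tight: no smaller constant is valid for all such instances.*

**Proof.** Apply Theorem 1 to the plan given by Property 1. Some outcome costs no more than the expectation, which proves the bound.

For tightness, take $n=3$, no deterioration, and demands $(\varepsilon,1,\varepsilon)$ with $\varepsilon>0$. For $u>0$ let
$$
C_1(u)=C_3(u)=\max\{u,a\},\qquad C_2(u)=(1-a)u,\qquad B_{11}(u)=H_{12}(u)=H_{22}(u)=2u/\varepsilon,
$$
and let all other costs be zero. These functions have economies of scale. The holding and backlogging costs of each period are linear and independent of age, so both assumptions hold, even with $i=j$ allowed.

Serve demands 1 and 3 from their own periods, and split demand 2 among the three lots in the amounts $a$, $1-2a$, $a$. This gives
$$V(\Omega^+)\le2(a+\varepsilon)+(1-a)(1-2a)=8-5\sqrt2+2\varepsilon .$$

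A solution of *SBP* costs at least $2$ unless lot 1 serves demand 1 and lot 3 serves demand 3. If they do, each of these two lots costs at least $a$. Assigning demand 2 to one of them makes the total at least $1+a$. Assigning it to lot 2 makes the total at least $2a+(1-a)=1+a$. Hence $V(\Omega^*)\ge1+a=\sqrt2$, and
$$
\frac{V(\Omega^*)}{V(\Omega^+)}\ge\frac{\sqrt2}{8-5\sqrt2+2\varepsilon}\longrightarrow\frac{4\sqrt2+5}{7}\qquad(\varepsilon\to0).\qquad∎
$$

**Remark.** A solution within the bound can be found without knowing $\Omega^+$. Since $\widehat y$ is FIFO, it suffices to consider plans in which lots $1,\dots,n$ cover consecutive, possibly empty, blocks of periods. Let $g_i(k,t)$ be the production, holding and backlogging cost when lot $i$ covers exactly the periods $k+1,\dots,t$, with value $\infty$ if this is impossible. Put $G_0(0)=0$, $G_0(t)=\infty$ for $t>0$, and
$$G_i(t)=\min_{0\le k\le t}\{G_{i-1}(k)+g_i(k,t)\}.$$
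The best such plan costs $G_n(n)$, and computing it takes polynomially many arithmetic operations and cost evaluations.
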